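\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Uniformity of Random Flats in Convex Bodies]{The Blaschke--Petkantschin Formula and the Uniformity of Random Flats of Small Codimension in Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Blaschke--Petkantschin formula gives the density of the subspace spanned by $n-m$ independent random points of $\R^n$. For rotationally invariant distributions this density is constant. We show that in high dimension convexity can take the place of invariance. If the points are isotropic and log-concave, then for each $\varepsilon>0$ their span is within $C_\varepsilon mn^{-1/2+\varepsilon}$ of the uniform distribution on the Grassmannian in total variation. The exponent in the resulting range $m\le n^{1/2-\varepsilon}$ is optimal: for the cube, the distance tends to one when $n^{1/2+\varepsilon}\le m\le n/2$. Applications are given to random affine hulls, to the Gram--Schmidt decomposition of a random matrix, and to moments of determinants in sections of a convex body.
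\end{abstract}

\maketitle

\section{Introduction}\label{s1}
A basic operation of integral geometry is the passage from a set of points to the flat which they span. Take $N$ independent points of $\R^n$ with density $f$, and let $m=n-N\ge1$. According to the Blaschke--Petkantschin formula, their linear span $H$ has the density
\begin{equation}\label{BP}
p(H)=A_{n,N}\int_{H^N}|\det[y_1,\dots,y_N]|^{m}\prod_{i=1}^Nf(y_i)\,\dd y_i,
\qquad A_{n,N}=\prod_{i=1}^N\frac{\omega_{n-i+1}}{\omega_{N-i+1}},
\end{equation}
with respect to the uniform probability measure on the Grassmannian $G_{N,n}$. Here $\omega_l=2\pi^{l/2}/\Gamma(l/2)$, and the determinant is computed in an orthonormal basis of $H$. A derivation from matrix polar decomposition is given by Forrester \cite{Fo17}.

When $f$ is rotationally invariant, $p\equiv1$. Then \eqref{BP} and its affine version evaluate moments of determinants, and give the formulas of Kingman \cite{Ki69} and Miles \cite{Mi71} for random simplices in a ball. For a general convex body, \eqref{BP} involves the $N$-th power of the volume of a section and the $m$-th moment of a determinant in that section. Both depend on $H$, and neither is explicit. Our purpose is to show that $p$ is nevertheless close to $1$ for every isotropic convex body, up to codimension about $\sqrt n$.

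A random vector is isotropic if it has mean zero and identity covariance. The uniform distribution on a convex body is log-concave, and an affine map makes it isotropic. To treat linear and affine flats together, call a random vector in $\R^n$ \emph{admissible} if it is isotropic and log-concave, or if it has the form $(1,X)$ with $X$ isotropic and log-concave in $\R^{n-1}$.

\begin{theorem}\label{T1}
For each $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Let $1\le m<n$, and let $Y_1,\dots,Y_{n-m}$ be independent admissible vectors in $\R^n$, not necessarily identically distributed. Let $H$ be their span, and let $H_0$ be uniform on $G_{n-m,n}$. Then
\[
d_{\rm TV}(H,H_0):=\sup_{\mathcal S}|\Prob(H\in\mathcal S)-\Prob(H_0\in\mathcal S)|\le C_\varepsilon\,m\,n^{-1/2+\varepsilon}.
\]
\end{theorem}

\begin{theorem}\label{T2}
Suppose all coordinates of the $Y_i$ are independent copies of a fixed log-concave variable $\xi$ with $\E\xi=0$, $\E\xi^2=1$ and $\E\xi^4\ne3$, as is the case for the cube $[-\sqrt3,\sqrt3]^n$. For each $\eta>0$ we have $d_{\rm TV}(H,H_0)\to1$ as $n\to\infty$, uniformly for $n^{1/2+\eta}\le m\le n/2$.
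\end{theorem}

The closest published result known to us is that of Nguyen and Vu \cite{NV18}. For $m=1$ and independent identically distributed subgaussian coordinates, they show that any $n^c$ prescribed coordinates of the unit normal to $H$ are asymptotically Gaussian, where $c>0$ is small. They also bound its largest and smallest coordinates. Their theorem is used in \cite{AG19} to study random simplices. Theorem \ref{T1} assumes log-concavity instead of independence of the coordinates. It covers all measurable statistics of $H$ at once, and it allows the codimension to grow.

We replace the vectors by Gaussians one at a time, in the manner of Lindeberg. A vector influences $H$ only through its projection onto the orthogonal complement of the others. The idea of proving a central limit theorem for such a projection is due to Tao and Vu \cite{TV10}. For log-concave vectors projected onto \emph{uniform} subspaces there are the central limit theorem of Klartag \cite{Kl07} and its pointwise form \cite{EK08}; see also the second order estimates of \cite{BCG20}. Here the subspace is not uniform, and the error must be $o(1/n)$ in total variation, since there are about $n$ replacements.

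In Section \ref{s2} we bound averages of polynomials over these subspaces. In Section \ref{s3} the bounds are converted into an expansion, valid in total variation, for the direction of a projected vector. The two theorems are proved in Section \ref{s4}, and Section \ref{s5} contains applications.

\section{Polynomial Averages Along the Gram--Schmidt Flag}\label{s2}
\subsection{Notation and Known Results}
Constants, including those implied by $\lesssim$, may depend on $\varepsilon$ and on fixed degrees and exponents. They do not depend on the dimensions, nor on the distributions except through $\xi$ in Theorem \ref{T2}. We write $|T|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_1$ for the total variation norm of a signed measure. A Euclidean space $W$ has unit sphere $S(W)$, with uniform probability measure $\sigma$, and standard Gaussian measure $\gamma$. The norm in $L^2(\sigma)$ is $\|\cdot\|$.

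We first recall some formulas for spherical harmonics on $\R^k$, $k\ge2$ (see e.g.~\cite{Gr96}). Put $[k]_l=k(k+2)\cdots(k+2l-2)$. If $T$ is a symmetric tensor of order $l$ and $h(x)=T(x,\dots,x)$, then
\begin{equation}\label{norm}
\|h\|^2\ge l!\,|T|^2/[k]_l,
\end{equation}
with equality when $T$ is traceless, that is, when $h$ is harmonic. For harmonic $h$ the Funk--Hecke formula gives
\begin{equation}\label{FH}
\int\langle\theta,y\rangle^{l+2i}h(\theta)\,\dd\sigma(\theta)=\frac{(l+2i)!}{2^i\,i!\,[k]_{l+i}}\,|y|^{2i}h(y).
\end{equation}
If moreover $l=2i$ is even, then for a unit vector $u$, and for $E$ uniform on $G_{k-m,k}$,
\begin{align}
\int_{S(u^\perp)}h\,\dd\sigma&=(-1)^i\frac{(\frac12)_i}{(\frac{k-1}2)_i}\,h(u),\label{Funk}\\
\E\Big(\int_{S(E)}h\,\dd\sigma\Big)^2&=\frac{(\frac12)_i(\frac m2)_i}{(\frac{k-1}2)_i(\frac{k-m}2)_i}\,\|h\|^2,\label{Radon}
\end{align}
where $(a)_i$ is the rising factorial. The multiplier in \eqref{Radon} is the mean of the zonal polynomial ${}_2F_1(-i,i+\frac k2-1;\frac{k-1}2;1-t^2)$, with $t$ a coordinate of a uniform point of $S^{k-m-1}$, and is evaluated by the Pfaff--Saalsch\"utz sum. By hypercontractivity \cite{Be92}, the $L^p(\sigma)$ norms, $1\le p<\infty$, are equivalent on polynomials of bounded degree, uniformly in $k$. The same is true for $\gamma$.

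Three results on log-concave distributions will be used.

\smallskip
(A) Klartag's Poincar\'e inequality \cite{Kl23}: for $Z$ log-concave in $\R^k$,
\[
\Var\phi(Z)\le C\log(2k)\,\|\Cov Z\|_{\op}\,\E|\nabla\phi(Z)|^2 .
\]

(B) An isotropic log-concave density on $\R^k$ satisfies $\int|f(x+v)-f(x)|\,\dd x\le Ck|v|$. This is the integrated form of the bound $\int|\nabla f|\le Ck$ of \cite{EK08}.

(C) Eldan's stochastic localisation \cite{El13}, in the form presented in \cite{KL24}. Let $Y$ be isotropic and log-concave in $\R^n$. Let $\E_t$ denote conditional expectation given $(sY+B_s)_{s\le t}$, where $B$ is an independent Brownian motion. The conditional mean $a_t$ and covariance $A_t$ of $Y$ satisfy, for a Brownian motion $\beta$,
\[
\dd a_t=A_t\,\dd\beta_t,\qquad \dd\Tr A_t=\langle v_t,\dd\beta_t\rangle-\Tr A_t^2\,\dd t,\qquad v_t=\E_t\big[|Y-a_t|^2(Y-a_t)\big].
\]
The conditional law of $Y$ is log-concave, $\|A_t\|_{\op}\le1/t$, and
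\[
\Prob\big(\|A_s\|_{\op}\ge2\text{ for some }s\le t\big)\le e^{-c/t}\qquad(0<t\le c/\log^2n).
\]

\subsection{Harmonic Moments}
Call $Z$ \emph{normalised} if it is log-concave, possibly supported on an affine subspace, and $\E ZZ^T=I$. Admissible vectors are normalised, and so are orthogonal projections of normalised vectors. A normalised vector has $|\E Z|\le1$ and $\Cov Z\le I$, and lies in any given proper linear subspace with probability zero.

For $Z$ normalised in $\R^k$, write $U=Z/|Z|$ and $R=|Z|/\sqrt k$. A Poincar\'e inequality implies exponential concentration \cite{GM83}, so (A) gives, for each fixed $p$,
\begin{equation}\label{shell}
(\E|R-1|^p)^{1/p}\lesssim k^{-1/2+\varepsilon}.
\end{equation}
For even $l\ge2$ define
\[
w_l(k)=k^{-\max\{3/2,\,(l+2)/4\}}.
\]

\begin{proposition}\label{P3}
Let $h$ be a spherical harmonic on $\R^k$ of even degree $l\ge2$, and let $j\ge0$ be an integer. Then
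\[
(\E h(U)^2)^{1/2}\lesssim k^{(l-2)/4+\varepsilon}\|h\|,\qquad
|\E h(U)R^j|\lesssim k^{l/2+\varepsilon}w_l(k)\|h\| .
\]
\end{proposition}

\begin{proof}
For any $l\ge1$, let $b_l^2$ be the supremum of $\E T(Z,\dots,Z)^2$ over traceless symmetric $T$ of order $l$ with $|T|=1$. Put $\psi=\sqrt{\log2k}$. The slices $T_a=T(e_a,\cdot,\dots,\cdot)$ are traceless and $\sum_a|T_a|^2=1$. So (A) gives
\[
\Var T(Z,\dots,Z)\lesssim\psi^2b_{l-1}^2\qquad(l\ge2).
\]
We have $b_1=1$. For $l=2$ the mean is $\Tr T=0$, and hence $b_2\lesssim\psi$. For $l\ge3$,
\[
\E T(Z,\dots,Z)=\sum_a\Cov\big(Z_a,T_a(Z,\dots,Z)\big)+\E T(\E Z,Z,\dots,Z).
\]
Applying the variance bound to each $T_a$, and using $\sum_a|T_a|\le\sqrt k$, we obtain $b_l\lesssim\psi(\sqrt k\,b_{l-2}+b_{l-1})$. By induction $b_{2i-1},b_{2i}\lesssim k^{(i-1)/2+\varepsilon}$.

By \eqref{norm} the tensor of $h$ has norm at most $Ck^{l/2}\|h\|$, and this also bounds $|h(U)|$. On the event $R\ge\frac12$ we have $|h(U)|\lesssim k^{-l/2}|h(Z)|$. By \eqref{shell} the complementary event has probability $O(k^{-D})$ for every $D$. This proves the first inequality.

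For $l\ge4$ the second inequality follows by Cauchy--Schwarz. For $l=2$ we have $\E h(U)R^2=0$, so we apply Cauchy--Schwarz and \eqref{shell} to $\E h(U)(R^j-R^2)$.
\end{proof}

Substituting in \eqref{Funk} and \eqref{FH} respectively, and noting that odd harmonics average to zero over subspheres, gives the following.

\begin{corollary}\label{C4}
For a polynomial $F$ of bounded degree on $\R^k$,
\begin{equation}\label{step}
\Big|\E\int_{S(U^\perp)}F\,\dd\sigma-\int_{S^{k-1}}F\,\dd\sigma\Big|\lesssim k^{-3/2+\varepsilon}\|F\|.
\end{equation}
For even $j$ and even $l\ge2$, the harmonic component of degree $l$ of the function $\theta\mapsto\E\langle\theta,Z\rangle^j$ on $S^{k-1}$ has norm at most $Ck^\varepsilon w_l(k)$.
\end{corollary}

\subsection{The Flag}
From now on $Y_1,Y_2,\dots$ are independent admissible vectors in $\R^n$, and
\[
V_k=\{Y_1,\dots,Y_{n-k}\}^\perp .
\]
Almost surely $\dim V_k=k$. With $P_k$ the orthogonal projection onto $V_k$, we have $V_{k-1}=V_k\cap U^\perp$, where $U$ is the direction of $P_kY_{n-k+1}$. Conditionally on the earlier vectors, this projection is normalised in $V_k$. Since the errors in \eqref{step} are summable over $k$, we can compare the flag with a uniform one.

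\begin{proposition}\label{P5}
Let $1\le k\le n$. For a polynomial $F$ of bounded degree which is non-negative on $S^{n-1}$,
\begin{equation}\label{dom}
\E\int_{S(V_k)}F\,\dd\sigma\lesssim\int_{S^{n-1}}F\,\dd\sigma .
\end{equation}
If $T$ is a deterministic traceless symmetric tensor of order $l\ge1$, and $T_k$ is its restriction to $V_k$, then for each fixed $p$
\begin{equation}\label{tens}
(\E|T_k|^p)^{1/p}\lesssim(k/n)^{l/2}|T|.
\end{equation}
\end{proposition}

\begin{proof}
On $S(V_k)$ the $L^2$ norm of $F$ is at most a constant times its mean. By \eqref{step}, passing from $V_k$ to $V_{k-1}$ therefore multiplies the left side of \eqref{dom} by at most $1+Ck^{-5/4}$. The product of these factors is bounded.

Now let $h(x)=T(x,\dots,x)$, and let $p$ be even. By \eqref{norm} and Jensen's inequality, $|T_k|^p\lesssim k^{lp/2}\int_{S(V_k)}h^p\,\dd\sigma$. Apply \eqref{dom}, and note that $\int_{S^{n-1}}h^p\,\dd\sigma\lesssim\|h\|^p\lesssim n^{-lp/2}|T|^p$.
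\end{proof}

\section{Projection onto the Normal Space}\label{s3}
In this section $Y$ is a further admissible vector, independent of $Y_1,\dots,Y_{n-k}$. We study the conditional law $\mu_k$ of $P_kY$ given $V_k$. Throughout, $n$ may be assumed large.

\subsection{Comparison with the Gaussian Density}
Our first estimate allows a constant factor in the density, but only a very small exceptional mass. The use of stochastic localisation for Gaussian approximation goes back to Eldan, Mikulincer and Zhai \cite{EMZ20}.

\begin{proposition}\label{P6}
Fix $0<\varepsilon<\frac12$ and $D>0$, and let $1\le k\le n^{1/2-\varepsilon}$. There is a function $f_k$ on $V_k$, determined by $V_k$ and the law of $Y$, such that $\frac12\le f_k\le2$ and
\[
\E\|\mu_k-f_k\gamma\|_1\lesssim n^{-D}.
\]
\end{proposition}

\begin{proof}
Write $P=P_k$, and let $G$ be standard Gaussian in $V_k$. Fix $p\ge2$. We claim that for every set $\mathcal S\subset V_k$ depending measurably on $V_k$,
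\begin{equation}\label{root}
\big|\Prob(PY\in\mathcal S)^{1/p}-\Prob(G\in\mathcal S)^{1/p}\big|\lesssim n^{-\varepsilon/2},
\end{equation}
where the probabilities include the randomness of $V_k$.

The claim suffices. Almost surely $V_k$ does not contain the first coordinate vector, so $\mu_k$ has a density $f$ with respect to $\gamma$. For $\mathcal S=\{f>2\}$ and for $\mathcal S=\{f<\frac12\}$, one probability in \eqref{root} is at least twice the other. Both are therefore $O(n^{-p\varepsilon/2})$. We let $f_k$ be the truncation of $f$ to $[\frac12,2]$, and take $p\ge2D/\varepsilon$.

\emph{Step 1: a stopping time.} Apply (C) to $Y$. If $Y=(1,X)$, this means applying it to $X$ and leaving the first coordinate fixed. Put
\[
s_t=\tfrac1n\Tr A_t,\qquad\delta=\varepsilon/10,\qquad t_0=n^{-\delta},\qquad t_1=n^{2p+4}.
\]
Let $\alpha_t=2$ for $t\le t_0$, and $\alpha_t=1/t$ for $t>t_0$. Let $\tau$ be the first time at which one of the following occurs: $t\le t_0$ and $\|A_t\|_{\op}\ge2$; or $s_t\le t_0/(4(1+t))$; or $t=t_1$. For $t<\tau$ we have $\|A_t\|_{\op}\le\alpha_t$ and
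\begin{equation}\label{av}
\frac{\alpha_t^2}{s_t}\lesssim\frac{n^{3\delta}}{1+t},\qquad
|v_t|^2\le\|A_t\|_{\op}\Var_t|Y-a_t|^2\lesssim\alpha_t^2\,ns_t\log n,
\end{equation}
the last bound being (A) for the conditional law.

By \eqref{av}, the quadratic variation of $\log s_t$ up to time $\tau$ is at most $n^{-1/2}$. Its martingale part thus stays in $[-\frac14,\frac14]$, except with probability $2e^{-c\sqrt n}$. Apart from the It\^o correction, its drift is $-\Tr A_t^2/\Tr A_t\ge-\alpha_t$. Since $s_0\ge1-1/n$, outside the exceptional event we have $s_t\ge\frac12\min(1,t_0/t)$ up to time $\tau$, which excludes the second stopping condition. The first has probability at most $e^{-cn^\delta}$ by (C). Hence $\Prob(\tau<t_1)$ is smaller than any power of $1/n$.

\emph{Step 2: interpolation.} Put $\rho=n^{-p-3}$. Given $V_k$, define
\[
u(x,s)=\Prob\big(x+\sqrt{s+\rho}\,G\in\mathcal S\mid V_k\big),\qquad x\in V_k,\ s\ge0,
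\]
so that $\partial_su=\frac12\Delta u$. Derivatives of $u$ are Gaussian integrals of the indicator of $\mathcal S$ against Hermite polynomials. H\"older's inequality and the equivalence of Gaussian norms give, for any tensor $Q$ of order $j$,
\begin{equation}\label{der}
|\langle\nabla^ju,Q\rangle|\lesssim(s+\rho)^{-j/2}|Q|\,u^{1-1/p}.
\end{equation}
Let $E_t$ be the traceless part of the $n\times n$ matrix $A_t^2$. By It\^o's formula the drift of $u(Pa_t,s_t)$ is
\[
\frac12\langle\nabla^2u,PE_tP\rangle+\frac1{2n}\langle\nabla\Delta u,PA_tv_t\rangle+\frac{|v_t|^2}{8n^2}\Delta^2u .
\]
By \eqref{der} its absolute value is at most $C\Theta_tu^{1-1/p}$, where
\[
\Theta_t=\frac{|PE_tP|}{s_t}+\frac{\sqrt k\,|A_tv_t|}{n\,s_t^{3/2}}+\frac{k|v_t|^2}{n^2s_t^2}.
\]
The localisation is independent of $V_k$, so \eqref{tens} applies conditionally to $E_t$. For $t<\tau$ we have $|E_t|\le\sqrt n\,\alpha_t^2$. Together with \eqref{av} this gives
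\[
\big(\E\,\Theta_t^p\mathbf 1_{t<\tau}\big)^{1/p}\lesssim\frac{k\log n}{\sqrt n}\,\frac{n^{3\delta}}{1+t}\lesssim\frac{n^{4\delta-\varepsilon}}{1+t}.
\]
Set $z(t)=\E u(Pa_{t\wedge\tau},s_{t\wedge\tau})$. As $u$ is bounded and the drift is integrable, the local martingale part has mean zero. H\"older's inequality gives $|z'|\lesssim n^{4\delta-\varepsilon}(1+t)^{-1}z^{1-1/p}$, and so
\begin{equation}\label{zz}
|z(t_1)^{1/p}-z(0)^{1/p}|\lesssim n^{-\varepsilon/2}.
\end{equation}

\emph{Step 3: the end points.} By \eqref{tens} with $l=1$, each fixed $L^q$ norm of $|Pa_0|$ is $O(\sqrt{k/n})$. Along the segment from $(0,1-\rho)$ to $(Pa_0,s_0)$, the derivative of $u$ is at most $C(|Pa_0|+\sqrt k/n)u^{1-1/p}$ in absolute value, by \eqref{der}. The argument leading to \eqref{zz} then shows that
\[
|z(0)^{1/p}-\Prob(G\in\mathcal S)^{1/p}|\lesssim\sqrt{k/n}.
\]

At the other end, $u(\cdot,0)$ is $\rho^{-1/2}$-Lipschitz, and $u(x,s)$ is the mean of $u(x+\sqrt s\,G,0)$. Since $\Tr A_{t_1}\le n/t_1$,
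\[
|z(t_1)-\E u(PY,0)|\le\Prob(\tau<t_1)+2\sqrt{n/(\rho t_1)}\lesssim n^{-p/2}.
\]
When $|Pa_0|^2\le\frac12$, the covariance of $\mu_k$ is at least $\frac12I$. So (B) gives
\[
|\E u(PY,0)-\Prob(PY\in\mathcal S)|\lesssim k^{3/2}\sqrt\rho+\Prob(|Pa_0|^2>\tfrac12)\lesssim n^{-p/2}.
\]
Since $|x^{1/p}-y^{1/p}|\le|x-y|^{1/p}$, these estimates and \eqref{zz} prove \eqref{root}.
\end{proof}

\subsection{Expansion in Spherical Harmonics}
Proposition \ref{P6} has two uses. It lets us work in $L^2(\gamma)$. It also shows that, up to a negligible error, the law of each step of the flag dominates half the uniform law. We therefore ask how much a uniform step smooths a density.

For a unit vector $u\in\R^r$, $r\ge2$, let $\Pi_u$ be the orthogonal projection in $L^2(\gamma)$ which integrates out the coordinate along $u$. Then
\begin{equation}\label{gap}
\int(1-\Pi_u)\,\dd\sigma(u)\ge\frac{j}{2r+3j}\quad\text{on the Hermite polynomials of degree }j\ge1.
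\end{equation}
To see this, identify such a polynomial with its leading homogeneous part. Then $\Pi_u$ is the projection onto the kernel of the self-adjoint operator $\mathcal N_u=\langle u,x\rangle\partial_u$. Hence $1-\Pi_u\ge2\lambda\mathcal N_u-\lambda^2\mathcal N_u^2$ for every real $\lambda$. Moreover
\[
\int\mathcal N_u\,\dd\sigma=\frac jr,\qquad
\int\mathcal N_u^2\,\dd\sigma=\frac jr+\frac{2j(j-1)+|x|^2\Delta}{r(r+2)}\le\frac{2j}r+\frac{3j^2}{r^2},
\]
because the eigenvalues of $|x|^2\Delta$ have the form $(j-l)(j+l+r-2)$ with $0\le l\le j$, and so are at most $j(j+r-2)$. Optimising over $\lambda$ gives \eqref{gap}.

Let $\nu$ be the image of $\mu_k$ on $S(V_k)$ under $x\mapsto x/|x|$. Let $g_l$ be its harmonic component of degree $l$, defined by $\int hg_l\,\dd\sigma=\int h\,\dd\nu$ for all harmonics $h$ of that degree. Thus $g_0=1$.

\begin{proposition}\label{P7}
Let $0<\varepsilon<\frac16$, $n^\varepsilon\le k\le n^{1/2-2\varepsilon}$ and $J=\lceil24/\varepsilon\rceil$. Then
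\begin{equation}\label{exp}
\E\Big\|\nu-\sum_{l=0}^Jg_l\,\sigma\Big\|_1\lesssim n^{-2},
\end{equation}
and for even $l$ with $2\le l\le J$,
\begin{equation}\label{gl}
\E\|g_l\|\lesssim n^\varepsilon k^{l/2}w_l(n).
\end{equation}
\end{proposition}

\begin{proof}
Put $K=\lfloor kn^\varepsilon\rfloor$ and $D=J+5$. Take $f_K$ from Proposition \ref{P6}, and let $\phi_K$ be the part of its Hermite expansion of degree greater than $J$. For $k\le r<K$, obtain $\phi_r$ on $V_r$ by integrating out the coordinates in $V_K\cap V_r^\perp$ against $\gamma$. Each $\phi_r$ contains only degrees greater than $J$, and $x_r:=\|\phi_r\|^2_{L^2(\gamma)}\le4$.

If $V_{r-1}=V_r\cap U^\perp$, then
\[
x_r-x_{r-1}=\langle\phi_r,(1-\Pi_U)\phi_r\rangle\in[0,4].
\]
Apply Proposition \ref{P6} in dimension $r$ to the vector $Y_{n-r+1}$. It shows that the conditional law of $U$ dominates $\sigma/2$, up to a signed measure of expected norm $O(n^{-D})$. Since $r\ge3J$ for large $n$, \eqref{gap} gives
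\[
\E x_{r-1}\le\Big(1-\frac J{6r}\Big)\E x_r+Cn^{-D}.
\]
Therefore $\E x_k\lesssim(k/K)^{J/6}+n^{1-D}\lesssim n^{-4}$.

Now project the decomposition of $\mu_K$ onto $V_k$, and then radially onto its sphere. We obtain
\[
\nu=(q+\bar\phi)\sigma+e,
\]
where $q$ is a polynomial of degree at most $J$, $\|\bar\phi\|^2\le x_k$, and $\E\|e\|_1\lesssim n^{-D}$. The projection onto harmonics of degree at most $J$ fixes $q$ and contracts $\bar\phi$ in $L^2(\sigma)$. Its range has dimension $O(k^J)$, so it maps $e$ to a function of norm at most $Ck^{J/2}\|e\|_1$. This proves \eqref{exp}.

For \eqref{gl}, condition on $V_k$, and let $U,R$ be associated with $Z=P_kY$. Let $h$ be a harmonic of degree $l$ on $V_k$ with $\|h\|=1$, so that $|h(U)|\lesssim k^{l/2}$. Let $\pi$ be the Taylor polynomial of $x^{-l/2}$ at $x=1$, of order $I$. The polynomial $1-R^l\pi(R^2)$ is divisible by $(R-1)^{I+1}$. Since $k\ge n^\varepsilon$, \eqref{shell} allows us to fix $I=I(\varepsilon)$ so that
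\[
\E h(U)=\E h(U)R^l\pi(R^2)+O(n^{-D}).
\]
Put $M_j(\theta)=\E\langle\theta,Y\rangle^j$. By \eqref{FH} in $V_k$, for $0\le i\le I$,
\[
|\E h(U)R^{l+2i}|\lesssim k^{l/2}\Big|\int_{S(V_k)}h\,M_{l+2i}\,\dd\sigma\Big|.
\]
Let $M_j'$ be the sum of the harmonic components of $M_j$ on $S^{n-1}$ of degree at least $l$. The other components restrict to polynomials of degree less than $l$, which are orthogonal to $h$. Taking the supremum over $h$,
\[
\|g_l\|\lesssim n^{-D}+k^{l/2}\sum_{i=0}^I\Big(\int_{S(V_k)}(M_{l+2i}')^2\,\dd\sigma\Big)^{1/2}.
\]
We now average over $V_k$. By \eqref{dom}, and by Corollary \ref{C4} in $\R^n$, each integral has expectation at most $Cn^{2\varepsilon}w_l(n)^2$.
\end{proof}

\section{The Distribution of the Span}\label{s4}
\subsection{Small Codimension --- Proof of Theorem \ref{T1}}\label{s4.1}
It is enough to prove the bound $Cmn^{-1/2+3\varepsilon}$ for $\varepsilon<\frac1{10}$ and large $n$. We may suppose $m\le n^{1/2-3\varepsilon}$, the bound being trivial otherwise. Put
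\[
k=2m+\lceil n^\varepsilon\rceil,\qquad L=k-m-1.
\]
Then Proposition \ref{P7} applies to $k$.

Replace the $n-m$ vectors one at a time by independent standard Gaussians. These are admissible, and at the end the span is uniform. Consider the replacement of one vector $Y$. Set aside $L$ of the other vectors, choosing Gaussian ones if $L$ replacements have already been made. The remaining $n-k$ vectors define a space $V_k$, on which we condition.

The normal space $H^\perp\subset V_k$ depends on $Y$ only through $\pm U$, where $U$ is the direction of $P_kY$. This direction has law $\nu$ before the replacement and law $\sigma$ after it. Odd harmonics have no effect on the law of $\pm U$. So by Proposition \ref{P7}, any one replacement changes the law of $H$ in total variation by at most
\begin{equation}\label{crude}
Cn^{-2}+\sum_{l=2,4,\dots}^{J}\E\|g_l\|\lesssim k^2n^{-3/2+\varepsilon},
\end{equation}
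where we have used $k^2\le n$. We apply this to the first $L$ replacements. Their total contribution is at most $Ck^3n^{-3/2+\varepsilon}\lesssim mn^{-1/2+2\varepsilon}$.

In each later replacement the vectors set aside are Gaussian. Given $U$, the space $H^\perp$ is then uniform among the $m$-dimensional subspaces of $V_k\cap U^\perp$. If $U$ has law $\sigma$, the pair $(U,H^\perp)$ is invariant under the orthogonal group of $V_k$. In that case $H^\perp$ is uniform in $V_k$, and given $H^\perp$ the direction $U$ is uniform on $S(V_k\cap H)$. Consequently a signed density $g$ for $U$ produces the density
\[
H^\perp\longmapsto\int_{S(V_k\cap H)}g\,\dd\sigma .
\]
By \eqref{Radon} and $k\ge2m$, this operation multiplies the $L^2$ norm of $g_l$ by at most $C(m/k^2)^{l/4}$. The bound \eqref{crude} improves to
\[
Cn^{-2}+Cn^\varepsilon\sum_{l=2,4,\dots}^{J}m^{l/4}w_l(n)\lesssim mn^{-3/2+\varepsilon}.
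\]
There are fewer than $n$ such replacements, and the theorem follows. \qed

\subsection{Large Codimension --- Proof of Theorem \ref{T2}}
Here $n^\varepsilon$ denotes a factor whose exponent can be made arbitrarily small, and may change from line to line. We take it small in comparison with $\eta$.

On the sphere, $\E\langle\theta,Y_1\rangle^4$ differs by a constant from the harmonic polynomial
\[
F(\theta)=(\E\xi^4-3)\Big(\sum_{a=1}^n\theta_a^4-\frac{3|\theta|^4}{n+2}\Big).
\]
Its tensor $T$ has $|T|^2\asymp n$, so $\|F\|^2\asymp n^{-3}$. Let $F_k$ be the mean of $F$ on $S(V_k)$. Then $F_n=0$, and $F_m$ is a function of $H^\perp=V_m$. For a uniform subspace of dimension $m$, \eqref{Radon} shows that the corresponding mean has second moment $O(m^{-2}n^{-3})=O(n^{-4-2\eta})$. It therefore suffices to prove that
\begin{equation}\label{goal}
\Prob(F_m\ge cn^{-2-\eta/2})\to1.
\end{equation}

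\emph{Step 1: the quadratic component.} On $S(V_k)$ write $F=F_k+f_2+f_4$, where $f_l$ is harmonic of degree $l$ and depends on $k$. Let $B_k$ be the matrix on $V_k$ obtained by contracting two indices of $T_k$. Applying the Laplacian of $V_k$ shows that $F_k=3\Tr B_k/(k(k+2))$, and that $f_2$ is $6/(k+4)$ times the traceless part of the quadratic form $B_k$. With Proposition \ref{P5}, this gives
\begin{equation}\label{sizes}
|F_k|\lesssim\frac{|B_k|}{k^{3/2}},\qquad\|f_2\|\lesssim\frac{|B_k|}{k^2},\qquad
\E\|f_4\|^2\lesssim\frac1{n^3},\qquad\E|T_k|^2\lesssim\frac{k^4}{n^3}.
\end{equation}

Let $\E'$ be expectation over the direction $U$ that defines $V_{k-1}$, given the earlier vectors. Put $\Xi=T_k(U,U,\cdot,\cdot)-B_k/k$. Then
\[
B_{k-1}=P_{k-1}\big((1-1/k)B_k-\Xi\big)P_{k-1}.
\]
Each entry of $\Xi$ is a harmonic of degree two in $U$, as is $|B_kU|^2-|B_k|^2/k$. Proposition \ref{P3} gives
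\[
|\E'\Xi|\lesssim\frac{n^\varepsilon|T_k|}{k^{3/2}},\qquad
\E'|\Xi|^2\lesssim\frac{n^\varepsilon|T_k|^2}{k^2},\qquad
\E'|B_kU|^2=\frac{1+O(k^{-1/4})}{k}|B_k|^2 .
\]
The matrix $P_{k-1}B_kP_{k-1}$ has squared norm at most $|B_k|^2-|B_kU|^2$, and it differs from $B_k$ by at most $2|B_kU|$ in norm. Expanding the square,
\[
\E'|B_{k-1}|^2\le\Big(1-\frac3k+\frac{C}{k^{5/4}}\Big)|B_k|^2+Cn^\varepsilon\Big(\frac{|B_k||T_k|}{k^{3/2}}+\frac{|T_k|^2}{k^2}\Big).
\]
Using the arithmetic-geometric mean inequality on the cross term, and then \eqref{sizes}, we find for $k>m$
\[
\E|B_{k-1}|^2\le\Big(1-\frac{3-\varepsilon}k\Big)\E|B_k|^2+Cn^{\varepsilon-3}k^2 .
\]
Since $B_n=0$, it follows that
\begin{equation}\label{Bk}
\E|B_k|^2\lesssim n^\varepsilon\min\Big\{\frac{k^3}{n^3},\frac{n-k}n\Big\},\qquad
\E\|f_2\|^2\lesssim\frac{n^{\varepsilon-3}}{k}.
\end{equation}

\emph{Step 2: the drift.} By \eqref{Funk},
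\[
F_{k-1}-F_k=-\frac{f_2(U)}{k-1}+\frac{3f_4(U)}{k^2-1}.
\]
The functions $f_2,f_4$ are also the harmonic components of the fourth moment of the projected vector. Hence \eqref{FH} gives
\[
\E'f_2(U)R^4\ge\frac k{12}\|f_2\|^2,\qquad\E'f_4(U)R^4\ge\frac{k^2}{24}\|f_4\|^2,
\]
while $\E'f_2(U)R^2=0$. Multiply $f_2(U)$ by $1=2R^2-R^4+(1-R^2)^2$, and $f_4(U)$ by $1=R^4+(1-R^4)$. The remainders are bounded by Cauchy--Schwarz, Proposition \ref{P3} and \eqref{shell}. We obtain
\[
\E'(F_{k-1}-F_k)\ge\tfrac1{12}\big(\|f_2\|^2+\|f_4\|^2\big)-Cn^\varepsilon k^{-2}\big(\|f_2\|+\|f_4\|\big).
\]
Proposition \ref{P3} also gives
\[
\E'(F_{k-1}-F_k)^2\lesssim n^\varepsilon\big(k^{-2}\|f_2\|^2+k^{-3}\|f_4\|^2\big).
\]
Sum over $m<k\le n$, separating the conditional means from the martingale. By \eqref{sizes} and \eqref{Bk},
\begin{equation}\label{drift}
F_m\ge\frac1{12}\sum_{k=m+1}^n\big(\|f_2\|^2+\|f_4\|^2\big)-\mathcal E,\qquad
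\E|\mathcal E|\lesssim\frac{n^{\varepsilon-3/2}}m\le n^{\varepsilon-2-\eta}.
\end{equation}

\emph{Step 3: the first steps of the flag.} Let $n_0=\lfloor n^{1-\eta/2}\rfloor$, and keep only the terms with $k>n-n_0$ in \eqref{drift}. By Proposition \ref{P3} with $l=2$, the decrement
\[
0\le|T_k|^2-|T_{k-1}|^2\le4|T_k(U,\cdot,\cdot,\cdot)|^2
\]
has expectation $O(|T|^2/k)$. By Markov's inequality, with probability $1-O(n^{-\eta/2})$ we have $|T_k|^2\ge|T|^2/2$ for all these $k$. Then \eqref{norm} gives $F_k^2+\|f_2\|^2+\|f_4\|^2\ge cn^{-3}$.

By \eqref{sizes} and \eqref{Bk}, the sum of $\E F_k^2$ over the same range is $o(n_0n^{-3})$. So with probability tending to one, the sum in \eqref{drift} is at least $c'n_0n^{-3}$. This proves \eqref{goal}. \qed

\begin{remark}
The two theorems identify the exponent of the transition. They leave open the behaviour for $m=n^{1/2+o(1)}$, and whether the factor $n^\varepsilon$ in Theorem \ref{T1} can be removed.
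\end{remark}

\section{Applications}\label{s5}
\subsection{Random Affine Hulls}
The affine hull of $N+1$ points of $\R^n$ in general position has the form $E+\mathbf r$, with $E\in G_{N,n}$ and $\mathbf r\in E^\perp$. These are the variables of the affine Blaschke--Petkantschin formula. For standard Gaussian points the centroid is independent of the differences. So $E$ is uniform, and given $E$ the vector $\mathbf r$ is centred Gaussian in $E^\perp$ with covariance $I/(N+1)$ (cf.~\cite{Mi71}).

In general the affine hull of the $X_i$ is determined by the span of the admissible vectors $(1,X_i)$, which has codimension $n-N$ in $\R^{n+1}$. Applying Theorem \ref{T1} to these vectors, and to their Gaussian counterparts, gives the following.

\begin{corollary}
Let $X_0,\dots,X_N$ be independent, isotropic and log-concave in $\R^n$, with $m=n-N\ge1$. The law of $(E,\mathbf r)$ is within $C_\varepsilon mn^{-1/2+\varepsilon}$ in total variation of the Gaussian case just described.
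\end{corollary}

\subsection{The Gram--Schmidt Decomposition}
For a Gaussian matrix, the orthogonal factor in the Gram--Schmidt decomposition has Haar distribution. Its last columns remain nearly uniform for all the matrices considered here.

\begin{corollary}\label{C10}
Let an $n\times n$ matrix have independent admissible columns, and let $1\le m<n$. Multiply the last $m$ of its orthonormalised columns by independent uniform signs. The resulting frame is within $C_\varepsilon mn^{-1/2+\varepsilon}$ in total variation of the uniform distribution on the Stiefel manifold.
\end{corollary}

\begin{proof}
Up to signs, the frame is equivalent to the flag $V_m\supset\cdots\supset V_1$. Restrict $m$ and choose $k$ as in Section \ref{s4.1}. Given $V_k$, this flag depends on each of the last $m$ columns only through the line spanned by its projection onto $V_k$. By \eqref{crude}, these columns can be replaced by Gaussians at a total cost of $Cmk^2n^{-3/2+\varepsilon}\le Cmn^{-1/2+\varepsilon}$. The flag is then uniform inside $V_m$, and Theorem \ref{T1} applies to $V_m$.
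\end{proof}

\begin{remark}
Every limit law for a uniform point of the sphere thus holds for the unit normal $\theta$ to $n-1$ independent admissible vectors. For example, in any deterministic orthonormal basis,
\begin{align*}
\Prob\big(n\max_i\theta_i^2\le2\log n-\log(\pi\log n)+2x\big)&\to e^{-e^{-x}},\\
\Prob\big(n^{3/2}\min_i|\theta_i|>x\big)&\to e^{-x\sqrt{2/\pi}}\qquad(x>0).
\end{align*}
These are the two extreme coordinates for which bounds are given in \cite{NV18}.
\end{remark}

\subsection{Moments of Determinants in Sections}
Finally we return to \eqref{BP}. Since $\int|p-1|=2d_{\rm TV}(H,H_0)$, Theorem \ref{T1} can be read as a statement about determinants.

\begin{corollary}
Let $\mathcal K\subset\R^n$ be a convex body whose uniform distribution is isotropic, and let $1\le m<n$ and $N=n-m$. Write $\langle\cdot\rangle_{\mathcal K\cap H}$ for the average over $N$ independent uniform points of $\mathcal K\cap H$. With $\dd H$ the uniform probability measure,
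\[
\int_{G_{N,n}}\bigg|A_{n,N}\Big(\frac{{\rm vol}_N(\mathcal K\cap H)}{{\rm vol}_n\,\mathcal K}\Big)^{N}\Big\langle|\det[y_1,\dots,y_N]|^m\Big\rangle_{\mathcal K\cap H}-1\bigg|\,\dd H\le C_\varepsilon mn^{-1/2+\varepsilon}.
\]
\end{corollary}

For the ball the integrand vanishes identically, which is the real case of the moment formula in \cite[\S4.2]{Fo17}. For fixed $\varepsilon>0$ and moments of order $m\le n^{1/2-\varepsilon}$, the same relation holds up to a factor $1+o(1)$ in every isotropic convex body, for all but a vanishing proportion of its central sections of codimension $m$.

\end{document}
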